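\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\opt}{\operatorname{opt}}
\newcommand{\linint}{\operatorname{LININT}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\optg}{\opt^{g}_{p,\R}(\G_q)}
\newcommand{\optq}{\opt^{g}_{q,\R}(\G_q)}

\title{Sharp distance-weighted bounds for\\ online learning of smooth functions on $\mathbb{R}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner predicts the values of an unknown function $f:\R\to\R$ with $\int_\R|f'|^q\le1$ at inputs chosen by an adversary. In each round it pays the $p$th power of its error times $g(\delta)$, where $\delta$ is the distance to the nearest earlier input and $g$ is nonincreasing. Geneson, Singh, and Wang proved that the optimal total loss is $1$ when $p\ge q\ge2$ and $g$ is the indicator of $(0,1]$. We prove, for the same exponents and every log-concave $g$, that the optimal loss is exactly
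\[
\sup_{z>0}z^{\kappa}g(z),\qquad \kappa=p(q-1)/q.
\]
In particular, the bound $1$ still holds for the larger weight $e^{\kappa(1-z)}$, which charges every round. When $p=q>2$, an exponential tail is necessary for such a strengthening.

For arbitrary $g$ and all $p>0$ and $q\ge1$, including the previously open range $1<q<2$, we determine the $p$th root of the optimal loss up to an absolute constant factor. We also solve the multivariable problem posed by Geneson, Singh, and Wang: under an $L^q$ bound on the gradient in $\R^d$, their two unit-radius scenarios have finite loss if and only if $p\ge q>d$.
\end{abstract}

\noindent{\bf Keywords}: online learning; smooth functions; weighted loss; minimax bounds

\section{Introduction}

In the model of Kimber and Long \cite{KL}, a deterministic learner faces a hidden function $f$ from a known class $\mathcal F$. In round $t=0,1,\dots,m$ it is shown an input $x_t$, makes a guess $\hat y_t$, and is told $f(x_t)$. Its error in that round is $e_t=|\hat y_t-f(x_t)|$, and its loss is $\sum_{t\ge1}e_t^p$. When the domain is $[0,1]$, we write $\opt_{p,[0,1]}(\mathcal F)$ for the infimum over learners of the worst-case loss.

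The most studied class is $\mathcal F_q$, the absolutely continuous functions on $[0,1]$ with $\int_0^1|f'|^q\le1$. Its optimum is $1$ for $p,q\ge2$ and infinite when $p=1$ or $q=1$ \cite{KL}. Long \cite{Long} found how the loss grows with the number of rounds for $p=1$ and $q\ge2$. For $1<q<2$, Geneson and Zhou \cite{GZ} proved that $\opt_{2,[0,1]}(\mathcal F_q)=\Theta(1/(q-1))$, and Xie \cite{Xie} obtained the bound $O(1/\min(p-1,q-1))$ for $1<p<2$. Lipschitz functions on a $d$-dimensional cube can be learned with finite loss exactly when $p>d$ \cite{GZ,DMM}.

\medskip
\noindent\textbf{Learning on the whole line.}
Geneson, Singh, and Wang \cite{GSW} introduced the class $\G_q$ of absolutely continuous $f:\R\to\R$ with $\int_\R|f'|^q\le1$. Since distant queries make the ordinary loss infinite, they proposed three scenarios based on $\delta_t=\min_{j<t}|x_t-x_j|$. Scenario~1 requires $\delta_t\le1$ for all $t\ge1$. Scenario~2 counts only the rounds with $\delta_t\le1$. In Scenario~3 the inputs are distinct and the loss is $\sum_{t\ge1}g(\delta_t)e_t^p$. The three optima are denoted by $\opt'_{p,\R}$, $\opt^*_{p,\R}$, and $\opt^g_{p,\R}$.

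Their main result \cite[Theorem~4.6 and Corollary~4.7]{GSW} is
\begin{equation}\label{eq:gsw}
\opt'_{p,\R}(\G_q)=\opt^*_{p,\R}(\G_q)=1\qquad(p\ge q\ge2).
\end{equation}
They also showed that both optima are infinite if $p<q$ or $q=1$, which leaves open the range $1<q<2$, $p\ge q$. They solved Scenario~3 for the single pair $p=q=2$, where the optimum is $\sup_z zg(z)$, and gave a sufficient condition for divergence at other exponents. We know of no later improvement of these results.

\medskip
\noindent\textbf{Results.}
Put $\kappa=p(q-1)/q$ and $\Gamma=\sup_{z>0}z^\kappa g(z)$. Section~\ref{sec:basic} collects some basic estimates. In Section~\ref{sec:pot} we characterize the optimum for $p=q$ exactly, for every weight, by the existence of a potential function of one variable (Theorem~\ref{thm:pot}).

Section~\ref{sec:exact} contains our main result, that $\optg=\Gamma$ whenever $p\ge q\ge2$ and $g$ is log-concave (Theorem~\ref{thm:main}). It strengthens \eqref{eq:gsw} to the guarantee
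\[
\sum_{t\ge1}e^{\kappa(1-\delta_t)}\,|\hat y_t-f(x_t)|^p\le1,
\]
in which every round with $\delta_t\ne1$ has a larger weight than in Scenario~2. For general weights we show that the optimum is between $\Gamma$ and $c_q^{-p/q}\Gamma$, with an explicit constant $c_q$ that is best possible when $p=q$ (Theorem~\ref{thm:general}). We also show that exponential decay is needed (Proposition~\ref{prop:tail}).

Section~\ref{sec:small} gives matching bounds for every weight when $1<q<2$ (Theorem~\ref{thm:small}). As a consequence we decide exactly when the loss is finite in each of the three scenarios (Corollaries~\ref{cor:finite} and~\ref{cor:sc12}). Section~\ref{sec:multi} solves the problem on functions of several variables from \cite[Section~9]{GSW}, and Section~\ref{sec:conc} lists what remains open.

\section{Basic estimates for weighted loss}\label{sec:basic}

Throughout, $p>0$ and $q\ge1$ are real numbers. A \emph{weight} is a nonincreasing function $g:(0,\infty)\to[0,\infty)$ that is not identically zero. We write
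\[
\kappa=\frac{p(q-1)}q,\qquad \gamma(z)=z^\kappa g(z),\qquad \Gamma=\sup_{z>0}\gamma(z)\in(0,\infty].
\]
A learner can answer repeated inputs from memory, so Scenario~2 is Scenario~3 with $g=\mathbf 1_{(0,1]}$. For this weight $\Gamma=1$. The inequality $\opt'\le\opt^*$ is immediate from the definitions.

The \emph{action} of $f$ is $J_q[f]=\int_\R|f'|^q$. A \emph{gap} is an interval between two adjacent inputs seen so far, and its \emph{jump} is the increment of $f$ across it. Let $f_t$ be the piecewise linear interpolant of the data after round $t$, constant beyond the extreme inputs. If the gaps have lengths $\ell_i$ and jumps $h_i$, then Jensen's inequality gives
\begin{equation}\label{eq:action}
J_q[f_t]=\sum_i\ell_i^{1-q}|h_i|^q\le J_q[f].
\end{equation}
Since learners are deterministic, the adversary may choose its answers adaptively, provided that the final interpolant has action at most $1$.

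Let $I_t$ be the interval between $x_t$ and a nearest earlier input, so that $I_t$ has length $\delta_t$. Let $k_t$ and $u_t$ be the slopes of $f_{t-1}$ and $f_t$ on $I_t$. The algorithm $\linint$ of \cite{KL} guesses $f_{t-1}(x_t)$, so its error is $e_t=\delta_t|u_t-k_t|$. For $q>1$ define
\[
D(u,k)=|u|^q-|k|^q-q\operatorname{sgn}(k)|k|^{q-1}(u-k),
\]
which is nonnegative by convexity. The next lemma is a form of the action argument of \cite{KL}.

\begin{lem}\label{lem:breg}
If $q>1$ and $f\in\G_q$, then $\sum_{t\ge1}\delta_tD(u_t,k_t)\le1$.
\end{lem}

\begin{proof}
If $x_t$ lies in no gap, then $k_t=0$ and the action of the interpolant increases by $\delta_t|u_t|^q=\delta_tD(u_t,k_t)$. Otherwise $x_t$ splits a gap into pieces with lengths $\delta_t,b$ and new slopes $u_t,v$. Since $\delta_tu_t+bv=(\delta_t+b)k_t$, the action increases by $\delta_tD(u_t,k_t)+bD(v,k_t)\ge\delta_tD(u_t,k_t)$. Now sum over $t$ and apply \eqref{eq:action}.
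\end{proof}

The three strategies in the next proof are weighted versions of known ones. The first two come from \cite[Theorems~7.2 and~4.8]{GSW}, and the third is the bisection strategy of \cite{KL,GZ}.

\begin{lem}\label{lem:lower}
For every weight $g$ we have:
\begin{enumerate}
\item $\optg\ge\Gamma$;
\item $\optg=\infty$ if $p<q$ or $q=1$;
\item $\optg\ge4^{-p}\,\Gamma/(q-1)$ if $q>1$.
\end{enumerate}
The same statements hold for $\opt'_{p,\R}(\G_q)$ with $1$ in place of $\Gamma$.
\end{lem}

\begin{proof}
Fix $z$ with $g(z)>0$, and start with $x_0=0$ and $f(0)=0$. Whenever two answers are listed, the adversary gives the one farther from the guess.

Querying $z$ and answering $\pm z^{(q-1)/q}$ uses action $1$ and forces loss at least $\gamma(z)$. This proves (1).

Querying $z,2z,\dots,Nz$ with jumps $\pm N^{-1/q}z^{(q-1)/q}$ uses action $1$ and forces loss at least $N^{1-p/q}\gamma(z)$. This is unbounded if $p<q$.

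Finally, fix an integer $n\ge1$, put $h=(2^{-n}z)^{(q-1)/q}$, and reveal $f(z)=h$. In each of the next $n$ rounds, query the midpoint of the unique gap with nonzero jump and answer $0$ or $h$. The final action is $1$, and the loss is at least $ng(z)(h/2)^p=n2^{-p-n\kappa}\gamma(z)$. This is unbounded if $q=1$. If $q>1$, then $n=\lceil1/(q-1)\rceil$ satisfies $n\kappa\le p$, which gives (3).

For $z=1$, all three strategies are legal in Scenario~1.
\end{proof}

\section{An exact criterion when $p=q$}\label{sec:pot}

The action values a gap of length $\ell$ and jump $h$ at $\ell^{1-q}|h|^q$. In this section we allow other functions in place of $\ell^{1-q}$, and we show that the best choice always yields an optimal learner. The idea that a sharp inequality is equivalent to the existence of a special function is due to Burkholder \cite{Bur}. It was developed for online learning by Foster, Rakhlin, and Sridharan \cite{FRS}.

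\begin{defn}
Let $q>1$ and $\lambda>0$. A \emph{$\lambda$-potential} for a weight $g$ is a function $G$ on $(0,\infty)$ with the following two properties.
\begin{enumerate}
\item[(P1)] $g(z)\le G(z)\le\lambda z^{1-q}$ for all $z>0$.
\item[(P2)] For all $0<a\le b$ there is $\mu=\mu(a,b)\in\R$ such that, for all $u,v\in\R$,
\[
G(a)|u|^q+G(b)|v|^q\ge G(a+b)|u+v|^q+g(a)|u-\mu(u+v)|^q.
\]
\end{enumerate}
\end{defn}

\begin{thm}\label{thm:pot}
Let $q>1$ and $\lambda>0$. Then $\optq\le\lambda$ if and only if $g$ has a $\lambda$-potential. In that case some learner has worst-case loss at most $\lambda$.
\end{thm}

\begin{proof}
Suppose that $G$ is a $\lambda$-potential. Let $\Phi=\sum_iG(\ell_i)|h_i|^q$, summed over the current gaps. Initially $\Phi=0$, and always $\Phi\le\lambda$ by (P1) and \eqref{eq:action}.

Let $x'$ be an earlier input nearest to $x_t$. If $x_t$ lies in no gap, the learner guesses $f(x')$. Then $\Phi$ increases by $G(\delta_t)e_t^q\ge g(\delta_t)e_t^q$. Otherwise let $x''$ be the other end of the gap containing $x_t$, and put $a=\delta_t$ and $b=|x''-x_t|$. The learner guesses
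\[
f(x')+\mu(a,b)\bigl(f(x'')-f(x')\bigr).
\]
By (P2) with $u=f(x_t)-f(x')$ and $v=f(x'')-f(x_t)$, the increase in $\Phi$ is again at least $g(\delta_t)e_t^q$. So the total loss is at most $\lambda$.

For the converse, assume that $\optq\le\lambda$.

\smallskip
\noindent\textbf{Step 1: definition of $G$.}
A \emph{plan} for $\ell$ is an adversary strategy that starts from the data $f(0)=0$, $f(\ell)=1$, queries only new points of $(0,\ell)$, and eventually stops. We require that only finitely many lists of queries and answers can arise, whatever the guesses are. In a play of the plan, let $E$ be the action of the final interpolant and let $L$ be the weighted loss on the plan's queries. The \emph{cost} of the plan is the supremum of $\lambda E-L$ over all sequences of guesses. Let $G(\ell)$ be the infimum of the costs of plans for $\ell$.

After a translation and a multiplication of values by $h$, a plan for $\ell$ can be run in any gap of length $\ell$ and jump $h$. (If $h=0$, we make no queries.) This multiplies $E$ and $L$ by $|h|^q$, because inputs outside the gap do not affect the distances $\delta_t$ inside it.

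\smallskip
\noindent\textbf{Step 2: proof of (P1).}
The plan with no queries gives $G(\ell)\le\lambda\ell^{1-q}$. Suppose that some plan for $\ell$ has cost $g(\ell)-\varepsilon$ with $\varepsilon>0$. There is a finite $K$ such that all its plays have $\ell^{1-q}\le E\le K$. Fix $\tau>0$ with $\tau^qK<1$.

The adversary reveals $f(0)=0$ and proceeds in stages. In stage $i$ it queries $i\ell$, gives whichever of the answers $f((i-1)\ell)\pm\tau$ is farther from the guess, and runs the plan in the new gap. This stage uses action $E_i\in[\tau^q\ell^{1-q},\tau^qK]$ and forces loss at least
\[
g(\ell)\tau^q+\lambda E_i-\tau^q(g(\ell)-\varepsilon)\ge(\lambda+\varepsilon/K)E_i.
\]
The adversary stops after the first stage at which $\sum_iE_i>1-\tau^qK$. The total action is then at most $1$, so $\optq\ge(\lambda+\varepsilon/K)(1-\tau^qK)$. For small $\tau$ this exceeds $\lambda$, a contradiction. Hence $G(\ell)\ge g(\ell)$.

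\smallskip
\noindent\textbf{Step 3: proof of (P2).}
Fix $0<a\le b$ and put
\[
\Delta(y)=G(a)|y|^q+G(b)|1-y|^q-G(a+b).
\]
Given $y_1,y_2\in\R$, consider the following plan for $a+b$. Query $a$. On receiving the guess $\hat y$, answer with the $y_i$ that minimizes $\Delta(y_i)-g(a)|y_i-\hat y|^q$. Then run fixed plans for $a$ and $b$ in the two new gaps. The combined plan costs at least $G(a+b)$. Letting the costs of the two fixed plans tend to $G(a)$ and $G(b)$, we obtain
\begin{equation}\label{eq:two}
\sup_{\hat y\in\R}\ \min_{i=1,2}\bigl(\Delta(y_i)-g(a)|y_i-\hat y|^q\bigr)\ge0.
\end{equation}

Taking $y_1=y_2$ shows that $\Delta\ge0$. We claim that the sets
\[
Y_y=\{\hat y\in\R:g(a)|y-\hat y|^q\le\Delta(y)\},\qquad y\in\R,
\]
have a common point $\mu$. If $g(a)=0$, they all equal $\R$. If $g(a)>0$, they are compact intervals, and any two of them meet because the supremum in \eqref{eq:two} is attained. Pairwise intersecting compact intervals have a common point, which proves the claim. This gives (P2) when $u+v=1$, and the general case follows by homogeneity and continuity.
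\end{proof}

\section{Exact values for $q\ge2$}\label{sec:exact}

In this section we assume that $q\ge2$. We use Clarkson's inequality \cite{Cla}, which states that for all real $\alpha,\beta$,
\begin{equation}\label{eq:clarkson}
\Bigl|\frac{\alpha+\beta}2\Bigr|^q+\Bigl|\frac{\alpha-\beta}2\Bigr|^q\le\frac{|\alpha|^q+|\beta|^q}2.
\end{equation}
We first put it in a form suited to gaps of unequal lengths.

\begin{lem}\label{lem:clarkson}
For all $A,B>0$ and $u,v\in\R$,
\[
\frac{|u|^q}{A^{q-1}}+\frac{|v|^q}{B^{q-1}}\ge\frac{|u+v|^q}{(A+B)^{q-1}}+\Bigl(\frac{A+B}{2AB}\Bigr)^{q-1}\Bigl|u-\frac{A}{A+B}(u+v)\Bigr|^q.
\]
\end{lem}

\begin{proof}
Put $\alpha=u/A$, $\beta=v/B$, and $s=A/(A+B)$. After division by $A+B$, the claim reads
\[
s|\alpha|^q+(1-s)|\beta|^q-|s\alpha+(1-s)\beta|^q\ge2s(1-s)\Bigl|\frac{\alpha-\beta}2\Bigr|^q.
\]
The left side is concave in $s$ and vanishes at $s=0$ and $s=1$. By \eqref{eq:clarkson} it is at least $|(\alpha-\beta)/2|^q$ at $s=1/2$. It is therefore at least $2\min(s,1-s)|(\alpha-\beta)/2|^q$, which suffices.
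\end{proof}

The next lemma is the key step. The potential is the action, computed as if the long gaps were exponentially longer than they are.

\begin{lem}\label{lem:exp}
Let $R(z)=z$ for $0\le z\le1$ and $R(z)=e^{z-1}$ for $z\ge1$. Then $G=R^{1-q}$ is a $1$-potential for the weight $g_1(z)=e^{(q-1)(1-z)}$.
\end{lem}

\begin{proof}
Property (P1) follows from $z\le R(z)\le e^{z-1}$. For (P2), fix $0<a\le b$ and write
\[
n=q-1,\quad A=R(a),\quad B=R(b),\quad C=R(a+b),\quad A_1=C-B,\quad A_2=e^{a-1}.
\]
Then $g_1(a)=A_2^{-n}$ and $A_2\ge A$. Since $R$ is convex and $R(0)=0$, it is superadditive, so also $A_1\ge A$.

Put $H=2A_1B/C$ and $w=A^{-n}-A_1^{-n}+H^{-n}$. Applying Lemma~\ref{lem:clarkson} to the pair $A_1,B$, and then the convexity of $|\cdot|^q$, we get
\begin{align*}
\frac{|u|^q}{A^n}+\frac{|v|^q}{B^n}-\frac{|u+v|^q}{C^n}
&\ge(A^{-n}-A_1^{-n})|u|^q+H^{-n}\Bigl|u-\frac{A_1}C(u+v)\Bigr|^q\\
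&\ge w\,|u-\mu(u+v)|^q,
\end{align*}
where $\mu=H^{-n}A_1/(Cw)$. It remains to show that $w\ge A_2^{-n}$.

Since $(\ln R)'\ge1$, we have $B/C\le e^{-a}$. Moreover $2Ae^{-a}\le A_2$. Indeed, for $a\le1$ this is the inequality $2a\le e^{2a-1}$, and for $a\ge1$ it is $2e^{-a}\le1$. Hence $H\le2A_1e^{-a}\le A_1A_2/A$, and so
\begin{align*}
w-A_2^{-n}&\ge A^{-n}-A_1^{-n}-A_2^{-n}+\Bigl(\frac A{A_1A_2}\Bigr)^n\\
&=A^{-n}\Bigl(1-\frac{A^n}{A_1^n}\Bigr)\Bigl(1-\frac{A^n}{A_2^n}\Bigr)\ge0.\qedhere
\end{align*}
\end{proof}

A weight $g$ is \emph{log-concave} if $\ln g$ is concave on the interval where $g>0$. Examples are $\mathbf 1_{(0,1]}$, $e^{-cz}$, $e^{-cz^2}$, and $\max(0,1-z)$.

\begin{thm}\label{thm:main}
If $p\ge q\ge2$ and $g$ is a log-concave weight, then
\[
\optg=\sup_{z>0}z^{p(q-1)/q}g(z).
\]
\end{thm}

\begin{proof}
By Lemma~\ref{lem:lower}, we only need the upper bound, and we may assume that $\Gamma<\infty$.

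The concave function $\ln g$ lies below the convex function $\psi(z)=\ln\Gamma-\kappa\ln z$. So a line separates the region below the graph of $\ln g$ from the region strictly above the graph of $\psi$. This line is not vertical, because $\psi$ is finite on all of $(0,\infty)$. Its slope is negative, because $\psi(z)\to-\infty$ as $z\to\infty$. Write the slope as $-\kappa/\rho$ with $\rho>0$. The line then lies weakly below the tangent to $\psi$ at $\rho$, which means that
\[
g(z)\le\Gamma\rho^{-\kappa}e^{\kappa(1-z/\rho)}=\Gamma\,g_\rho(z)^{p/q},\qquad\text{where } g_\rho(z)=\rho^{1-q}g_1(z/\rho).
\]

If $G$ is the function from Lemma~\ref{lem:exp}, then $\rho^{1-q}G(z/\rho)$ is a $1$-potential for $g_\rho$. By Theorem~\ref{thm:pot}, some learner guarantees $\sum_tg_\rho(\delta_t)e_t^q\le1$. Since $p\ge q$, the same learner satisfies
\[
\sum_tg(\delta_t)e_t^p\le\Gamma\sum_t\bigl(g_\rho(\delta_t)e_t^q\bigr)^{p/q}\le\Gamma.\qedhere
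\]
\end{proof}

\begin{cor}\label{cor:exp}
Let $p\ge q\ge2$. The weight $e^{\kappa(1-z)}$ has optimum $1$. For every $c>0$, the weight $e^{-cz}$ has optimum $(\kappa/(ce))^\kappa$.
\end{cor}

\begin{proof}
The function $z^\kappa e^{-cz}$ is largest at $z=\kappa/c$.
\end{proof}

Since $e^{\kappa(1-z)}\ge\mathbf 1_{(0,1]}(z)$, the first statement and Lemma~\ref{lem:lower} imply \eqref{eq:gsw}. The second statement was known only for $p=q=2$ \cite[Corollary~7.3]{GSW}.

We now drop the assumption of log-concavity. Let
\[
c_q=\inf_{s\ne0}\frac{|1+s|^q-1-qs}{|s|^q}.
\]
This is the standard constant in the uniform convexity of $|\cdot|^q$; see for example \cite{FS}. One has $c_2=1$ and $c_4=1/3$. The choice $s=-2$ gives $c_q\le2q/2^q$, so $c_q<1$ for $q>2$. By homogeneity,
\begin{equation}\label{eq:cq}
D(u,k)\ge c_q|u-k|^q\qquad(u,k\in\R).
\end{equation}
Also, \eqref{eq:clarkson} says that $D(u,k)\ge2D(\frac{u+k}2,k)+2^{1-q}|u-k|^q$, so $c_q\ge2^{1-q}$.

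\begin{thm}\label{thm:general}
If $p\ge q\ge2$, then every weight $g$ satisfies
\[
\Gamma\le\optg\le c_q^{-p/q}\,\Gamma\le2^p\,\Gamma.
\]
For $p=q$ and $g(z)=z^{1-q}$, where $\Gamma=1$, the optimum is exactly $1/c_q$.
\end{thm}

\begin{proof}
The lower bound is Lemma~\ref{lem:lower}. By Lemma~\ref{lem:breg} and \eqref{eq:cq}, $\linint$ satisfies $\sum_t\delta_t^{1-q}e_t^q\le1/c_q$. Its loss is therefore at most $\Gamma\sum_t(\delta_t^{1-q}e_t^q)^{p/q}\le c_q^{-p/q}\Gamma$.

Now let $p=q$, $g(z)=z^{1-q}$, and $\lambda=\optq$. Let $G$ be the $\lambda$-potential constructed in the proof of Theorem~\ref{thm:pot}. Stretching the inputs of a plan by a factor $\rho$ multiplies both $E$ and $L$ by $\rho^{1-q}$. Hence $G(z)=\beta z^{1-q}$ for some $\beta\in(0,\lambda]$.

Apply (P2) with $a=1$ and $b\ge1$. The choice $(u,v)=(1,b)$ forces $\mu=1/(1+b)$. The choice $(u,v)=(1+s,b-s)$ then gives
\[
\beta\bigl(|1+s|^q-1+b(|1-s/b|^q-1)\bigr)\ge|s|^q.
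\]
Letting $b\to\infty$, we get $\beta(|1+s|^q-1-qs)\ge|s|^q$ for every $s$. Thus $\lambda\ge\beta\ge1/c_q$.
\end{proof}

So the formula of Theorem~\ref{thm:main} holds for all weights when $q=2$, but not when $p=q>2$. The next result shows that in the latter case, a weight with $g(1)=1$ and optimum $1$ must decay exponentially.

\begin{prop}\label{prop:tail}
Let $p=q>2$. There is $\sigma<1$, depending only on $q$, with the following property. If $\optq=\gamma(z_0)$ for some $z_0>0$, then $g(nz_0)\le\sigma^{n-1}g(z_0)$ for all integers $n\ge1$.
\end{prop}

\begin{proof}
The optimum is positive, so $g(z_0)>0$. Let $G$ be a $\gamma(z_0)$-potential. By (P1) we have $G(z_0)=g(z_0)$. For $b\ge z_0$, put $\beta=G(b)/g(z_0)$ and $\beta'=G(b+z_0)/g(z_0)$. By (P2) with $(u,v)=(y,1-y)$ and by convexity,
\[
0\le\beta'\le\beta|1-y|^q+|y|^q-|y-\mu|^q\le\beta|1-y|^q+q\mu\operatorname{sgn}(y)|y|^{q-1}.
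\]
Taking $y=-1$ gives $q\mu\le2^q\beta$. So $\beta'\le\beta\bigl((1-y)^q+2^qy^{q-1}\bigr)$ for $0<y<1$. Since $q>2$, a small enough $y$ makes the last factor equal to some $\sigma<1$. By induction, $g(nz_0)\le G(nz_0)\le\sigma^{n-1}g(z_0)$.
\end{proof}

\section{Arbitrary weights for $1<q<2$}\label{sec:small}

When $q<2$, a small relative change of slope costs little action, and the adversary can profit from many scales at once. To measure this, for $1<q\le p<2$ we define
\[
r=\frac2{2-p},\qquad\theta=\frac pq-1,\qquad
W=\sup_{\ell>0}\ \ell^{-\theta}\Bigl(\int_0^\ell\bigl(z^{p-1}g(z)\bigr)^r\,\frac{dz}z\Bigr)^{1/r}.
\]
We also put $P=q(1+\theta r)$. Direct calculation gives
\[
\kappa+\theta=p-1,\qquad \frac p2+\frac1r=1,\qquad P=\frac{rp(2-q)}2,\qquad 1<P\le r.
\]

We begin with an estimate that does not involve the learner. Its proof splits $f'$ into a small part and a large part, as in the Marcinkiewicz interpolation theorem.

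\begin{lem}\label{lem:scales}
Let $1<q\le p<2$ and $f\in\G_q$, and put $\zeta_t=\delta_t^{1/q}|u_t|$. For every sequence of distinct inputs,
\[
\Bigl(\sum_{t\ge1}\gamma(\delta_t)^r\zeta_t^P\Bigr)^{1/r}\le\frac{4\Gamma}{(q-1)^{1/r}}+12W.
\]
\end{lem}

\begin{proof}
For $j\in\mathbb Z$ let $T_j=\{t:2^j\le\delta_t<2^{j+1}\}$. Suppose that $s<t$ and the interiors of $I_s$ and $I_t$ meet. No earlier input is interior to $I_t$, so $I_t\subseteq I_s$. Then $x_t$ lies between the ends of $I_s$, and $\delta_t\le\delta_s/2$. Thus for each $j$, the intervals $I_t$ with $t\in T_j$ have disjoint interiors.

Write $|f'|=\phi_j+\psi_j$, where $\phi_j=|f'|$ on the set where $|f'|^q\le2^{-j}$ and $\phi_j=0$ elsewhere. For $t\in T_j$ put
\[
\alpha_t=\delta_t^{1/q-1}\int_{I_t}\phi_j,\qquad\beta_t=\delta_t^{1/q-1}\int_{I_t}\psi_j.
\]
Then $\zeta_t\le\alpha_t+\beta_t$, so $\zeta_t^P\le2^r(\alpha_t^P+\beta_t^P)$.

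\smallskip
\noindent\textbf{Step 1: the large part.}
H\"older's inequality gives $\beta_t\le1$, so $\beta_t^P\le\beta_t$. By disjointness,
\[
\sum_t\beta_t\le\int_\R|f'(x)|\sum_{j:\,2^{-j}<|f'(x)|^q}2^{-j(q-1)/q}\,dx
\le\frac{J_q[f]}{1-2^{-(q-1)/q}}\le\frac4{q-1}.
\]
The last step uses $1-2^{-s}\ge s/2$ for $0\le s\le1$. Hence $\sum_t\gamma(\delta_t)^r\beta_t^P\le4\Gamma^r/(q-1)$.

\smallskip
\noindent\textbf{Step 2: the small part.}
Put $w(z)=(z^{p-1}g(z))^r=\gamma(z)^rz^{\theta r}$, and let $t\in T_j$. Jensen's inequality gives $\alpha_t^P\le\delta_t^{\theta r}\int_{I_t}\phi_j^P$. For $z\in[2^{j-1},2^j]$ we have $z\le\delta_t\le4z$, and so $w(\delta_t)\le4^rw(z)$. Averaging over $z$ and using $1/\ln2<2$, we get
\[
\gamma(\delta_t)^r\alpha_t^P\le w(\delta_t)\int_{I_t}\phi_j^P\le2\cdot4^r\Bigl(\int_{2^{j-1}}^{2^j}w(z)\,\frac{dz}z\Bigr)\int_{I_t}\phi_j^P.
\]
Summing over $t\in T_j$ and then over $j$ yields
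\begin{align*}
\sum_t\gamma(\delta_t)^r\alpha_t^P
&\le2\cdot4^r\int_{\{f'\ne0\}}|f'(x)|^P\int_0^{|f'(x)|^{-q}}w(z)\,\frac{dz}z\,dx\\
&\le2(4W)^r\int_\R|f'|^{P-q\theta r}\le2(4W)^r,
\end{align*}
because $P-q\theta r=q$.

Together, the two steps bound the sum in the lemma by $2^r\bigl(4\Gamma^r/(q-1)+2(4W)^r\bigr)$. Since $r>2$, taking $r$th roots gives the claim.
\end{proof}

For the lower bound we use midpoint queries on a dyadic grid, as in \cite{Long,GZ}. Here the perturbations multiply the current slope, and their sizes are tuned to the weight.

\begin{lem}\label{lem:cascade}
If $1<q\le p<2$, then $\optg\ge\frac1{32}(q-1)^{-p/2}W$.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:lower} we may assume that $\Gamma<\infty$. Fix $\ell>0$ and an integer $N\ge1$. Put
\[
z_j=2^{-j}\ell,\qquad\omega_j=\ell^{-\theta}z_j^{p-1}g(z_j)=2^{-j\theta}\gamma(z_j)\le\Gamma,\qquad S=\Bigl(\sum_{j=1}^N\omega_j^r\Bigr)^{1/r}.
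\]
On $[z_j,z_{j-1}]$ we have $\ell^{-\theta}z^{p-1}g(z)\le2\omega_j$, so $W\le2\sup_{\ell,N}S$. It therefore suffices to show that $\optg\ge\frac1{16}(q-1)^{-p/2}S$.

If $S^r\le\Gamma^r/(q-1)$, this follows from Lemma~\ref{lem:lower}(3). Otherwise define $\varepsilon_j\in[0,1]$ by $\varepsilon_j^2=\omega_j^r/((q-1)S^r)$. Since $rp/2+1=r$,
\begin{equation}\label{eq:eps}
\sum_{j=1}^N\varepsilon_j^2=\frac1{q-1},\qquad\sum_{j=1}^N\varepsilon_j^p\omega_j=(q-1)^{-p/2}S.
\end{equation}

Let $\bar k=(e\ell)^{-1/q}$. The adversary reveals $f(0)=0$ and $f(\ell)=\bar k\ell$, which uses action $1/e$. In stage $j=1,\dots,N$ it queries the midpoints of all $2^{j-1}$ gaps. In a gap of slope $k$, it answers with the interpolated value plus or minus $\varepsilon_jkz_j$, whichever is farther from the guess. For either sign, the two new slopes are $k(1+\varepsilon_j)$ and $k(1-\varepsilon_j)$. So after each stage the slopes are nonnegative and have mean $\bar k$.

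The coefficients $\binom q{2i}$ are nonnegative for $1<q<2$. Hence stage $j$ multiplies the action by
\[
\frac{(1+\varepsilon_j)^q+(1-\varepsilon_j)^q}2=1+\sum_{i\ge1}\binom q{2i}\varepsilon_j^{2i}\le1+(2^{q-1}-1)\varepsilon_j^2\le1+(q-1)\varepsilon_j^2.
\]
By \eqref{eq:eps}, these factors have product at most $e$, so the final action is at most $1$.

By Jensen's inequality, the loss in stage $j$ is at least
\[
2^{j-1}g(z_j)(\varepsilon_j\bar kz_j)^p=\tfrac12e^{-p/q}\varepsilon_j^p\omega_j\ge\tfrac1{16}\varepsilon_j^p\omega_j.
\]
Summing over $j$ and using \eqref{eq:eps} finishes the proof.
\end{proof}

In the upper bound below, the division of the rounds into two types and the use of H\"older's inequality follow the unweighted arguments of Geneson and Zhou \cite{GZ} and Xie \cite{Xie}. Lemma~\ref{lem:scales} replaces the steps in those arguments that need a bounded domain.

\begin{thm}\label{thm:small}
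Let $1<q<2$ and let $g$ be a weight.
\begin{enumerate}
\item If $p\ge2$, then $4^{-p}\,\Gamma/(q-1)\le\optg\le4^p\,\Gamma/(q-1)$.
\item If $q\le p<2$, then $\Lambda/48\le\optg\le48\Lambda$, where
\[
\Lambda=\frac\Gamma{q-1}+\frac W{(q-1)^{p/2}}.
\]
\end{enumerate}
Both upper bounds are achieved by $\linint$.
\end{thm}

\begin{proof}
The lower bound in (1) is Lemma~\ref{lem:lower}(3). In (2), that lemma and Lemma~\ref{lem:cascade} bound the two terms of $\Lambda$ by $16$ and $32$ times the optimum.

For the upper bounds, let the learner use $\linint$, and discard the rounds with no error. Put $\xi_t=\delta_t^{1/q}|u_t-k_t|$ and $\zeta_t=\delta_t^{1/q}|u_t|$. The loss is $\sum_t\gamma(\delta_t)\xi_t^p$. By \eqref{eq:action}, both $\delta_t|u_t|^q$ and $\delta_t|k_t|^q$ are at most $1$, so $\zeta_t\le1$ and $\xi_t\le2$.

Every point between $k$ and $u$ has absolute value at most $2\max(|u-k|,|u|)$. For $u\ne k$, Taylor's formula therefore gives
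\begin{align*}
D(u,k)&=q(q-1)(u-k)^2\int_0^1(1-s)\,|k+s(u-k)|^{q-2}\,ds\\
&\ge\frac{q-1}4(u-k)^2\max(|u-k|,|u|)^{q-2}.
\end{align*}
By Lemma~\ref{lem:breg},
\begin{equation}\label{eq:budget}
\sum_{t:\,\xi_t\ge\zeta_t}\xi_t^q+\sum_{t:\,\xi_t<\zeta_t}\xi_t^2\zeta_t^{q-2}\le\frac4{q-1}.
\end{equation}
Since $\xi_t^p\le2^{p-1}\xi_t^q$, the rounds with $\xi_t\ge\zeta_t$ contribute at most $2^{p+1}\Gamma/(q-1)$ to the loss.

Now consider the rounds with $\xi_t<\zeta_t$. If $p\ge2$, then $\xi_t^p\le\xi_t^2\le\xi_t^2\zeta_t^{q-2}$, so they contribute at most $4\Gamma/(q-1)$. This proves (1), because $2^{p+1}+4\le4^p$.

If $p<2$, write $\gamma(\delta_t)\xi_t^p=(\xi_t^2\zeta_t^{q-2})^{p/2}\bigl(\gamma(\delta_t)^r\zeta_t^P\bigr)^{1/r}$. By H\"older's inequality, \eqref{eq:budget}, and Lemma~\ref{lem:scales}, these rounds contribute at most
\[
\Bigl(\frac4{q-1}\Bigr)^{p/2}\Bigl(\frac{4\Gamma}{(q-1)^{1/r}}+12W\Bigr)\le\frac{16\Gamma}{q-1}+\frac{48W}{(q-1)^{p/2}}.
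\]
The other rounds add at most $8\Gamma/(q-1)$, which proves (2).
\end{proof}

We can now say exactly which weights make $\G_q$ learnable.

\begin{cor}\label{cor:finite}
For $p>0$, $q\ge1$, and any weight $g$, we have $\optg<\infty$ if and only if one of the following holds:
\begin{enumerate}
\item $\Gamma<\infty$, and either $p>q>1$ or $p=q\ge2$;
\item $1<p=q<2$ and $\displaystyle\int_0^\infty\bigl(z^{q-1}g(z)\bigr)^{2/(2-q)}\,\frac{dz}z<\infty$.
\end{enumerate}
\end{cor}

\begin{proof}
By Lemma~\ref{lem:lower} and Theorems~\ref{thm:general} and~\ref{thm:small}, it remains to decide when $\Gamma$ and $W$ are both finite for $1<q\le p<2$. If $p>q$, then $z^{p-1}g(z)\le\Gamma z^\theta$ gives $W^r\le\Gamma^r/(\theta r)$. If $p=q$, then $W^r$ is the integral in (2). Restricting it to $(0,z]$ and using the monotonicity of $g$ gives $\gamma(z)^r\le(q-1)rW^r$ for every $z$.
\end{proof}

For example, the identity weighting $g(z)=1/z$ of \cite{GSW} gives finite loss exactly when $1<q\le2$ and $p=q/(q-1)$. For $1<p=q<2$, the weight $(1+z)^{1-q}(\ln(e+z))^{-\alpha}$ has $\Gamma\le1$ for all $\alpha\ge0$, but it gives finite loss exactly when $\alpha>1-q/2$.

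\begin{cor}\label{cor:sc12}
Each of $\opt'_{p,\R}(\G_q)$ and $\opt^*_{p,\R}(\G_q)$ is finite if and only if $p\ge q>1$. If $1<q<2$ and $q\le p\le2$, then
\[
\frac1{16(q-1)}\le\opt'_{p,\R}(\G_q)\le\opt^*_{p,\R}(\G_q)\le\frac{96}{q-1}.
\]
\end{cor}

\begin{proof}
For $g=\mathbf 1_{(0,1]}$ we have $\Gamma=1$. If $1<q\le p<2$, then also $W^r=1/((p-1)r)\le1/(q-1)$, so $\Lambda\le2/(q-1)$. Now apply Lemma~\ref{lem:lower} and Theorems~\ref{thm:main} and~\ref{thm:small}.
\end{proof}

\section{Multivariable functions with a gradient constraint}\label{sec:multi}

Let $d\ge2$, and measure $\delta_t$ in the Euclidean norm on $\R^d$. Geneson, Singh, and Wang proved that bounding the action on each coordinate slice does not give finite loss. They asked whether a bound on the whole gradient does \cite[Section~9]{GSW}.

We read their class in the usual Sobolev sense. Let $V$ be the space of continuous functions on $\R^d$ whose weak first derivatives are in $L^q$, and put
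\[
J_q[f]=\sum_{i=1}^d\int_{\R^d}|\partial_if|^q,\qquad\widetilde\G_{q,d}=\{f\in V:J_q[f]\le1\}.
\]
For $q>d$, Morrey's inequality \cite[Section~5.6.2]{Evans} gives a finite constant $M=M(q,d)$ such that
\begin{equation}\label{eq:morrey}
|h(x)-h(y)|\le M\,\|x-y\|_2^{1-d/q}\,J_q[h]^{1/q}\qquad(h\in V,\ x,y\in\R^d).
\end{equation}
We take $M$ to be the least such constant. Our learner interpolates with least action, as $\linint$ does on the line. Uniform convexity of Sobolev spaces was used earlier in online regression by Vovk \cite{Vovk}.

\begin{thm}\label{thm:multi}
Let $d\ge2$, let $g$ be a weight, and put $\Gamma_d=\sup_{z>0}z^{p(1-d/q)}g(z)$. If $p\ge q>d$, then
\[
M^p\,\Gamma_d\le\opt^g_{p,\R^d}(\widetilde\G_{q,d})\le(2M)^p\,\Gamma_d.
\]
For all other $p>0$ and $q\ge1$ the optimum is infinite. The same statements hold in Scenarios~1 and~2 with $1$ in place of $\Gamma_d$.
\end{thm}

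\begin{proof}
\textbf{Step 1: the upper bound.}
Let $p\ge q>d$, so that $q>2$. Consider the functions in $V$ that agree with $f$ at $x_0,\dots,x_t$. If the gradients of a sequence of such functions converge in $L^q$, then the functions converge locally uniformly by \eqref{eq:morrey}. So their gradients form a nonempty closed affine subspace of a uniformly convex space, and one of these functions, $h_t$, has least action. In round $t$ the learner guesses $h_{t-1}(x_t)$.

The difference $v=h_t-h_{t-1}$ vanishes at $x_0,\dots,x_{t-1}$, and $|v(x_t)|=e_t$. By minimality, $s\mapsto J_q[h_{t-1}+sv]$ has derivative $0$ at $s=0$. Using \eqref{eq:cq} and \eqref{eq:morrey}, we get
\[
J_q[h_t]-J_q[h_{t-1}]=\sum_{i=1}^d\int_{\R^d}D(\partial_ih_t,\partial_ih_{t-1})\ge c_qJ_q[v]\ge c_qM^{-q}\,\delta_t^{d-q}e_t^q.
\]
Since $J_q[h_t]\le J_q[f]\le1$ and $c_q\ge2^{-q}$, it follows that $\sum_t\delta_t^{d-q}e_t^q\le(2M)^q$. The loss is thus at most $\Gamma_d\sum_t(\delta_t^{d-q}e_t^q)^{p/q}\le(2M)^p\Gamma_d$.

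\smallskip
\noindent\textbf{Step 2: the lower bounds.}
Fix $z$ with $g(z)>0$. In each strategy below, the adversary chooses signs to maximize the error.

Suppose that $q>d$, and let $M'<M$. The substitution $h\mapsto s^{1-d/q}h(\cdot/s)$ preserves the action, and so does adding a constant. Hence there are $h\in\widetilde\G_{q,d}$ and points $x_0,x_1$ at distance $z$ with $h(x_0)=0$ and $|h(x_1)|\ge M'z^{1-d/q}$. The adversary queries these points and uses the target $\pm h$. Letting $M'\to M$ and optimizing over $z$ gives the bound $M^p\Gamma_d$.

Suppose that $p<q$. Take a smooth $\phi$ supported in the ball of radius $z/2$ about $0$, with $\phi(0)>0$ and $J_q[\phi]=1$. Query $x_t=(tz,0,\dots,0)$ for $0\le t\le N$, and use the target $N^{-1/q}\sum_{t=1}^N\pm\phi(\cdot-x_t)$. It has action $1$, and the loss is at least $N^{1-p/q}g(z)\phi(0)^p$, which is unbounded.

Suppose that $q\le d$. For $N\ge1$ define the Lipschitz function
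\[
\phi_N(x)=\min\Bigl\{1,\ \max\Bigl\{0,\ \frac1N\ln\frac z{\|x\|_2}\Bigr\}\Bigr\},\qquad\phi_N(0)=1.
\]
Its gradient has length $1/(N\|x\|_2)$ for $ze^{-N}<\|x\|_2<z$ and is zero almost everywhere else. So $J_d[\phi_N]=O(N^{1-d})$, and H\"older's inequality on the ball of radius $z$ gives $J_q[\phi_N]\to0$. Query a point of norm $z$ and then the origin, and use the target $\pm J_q[\phi_N]^{-1/q}\phi_N$. The loss is at least $g(z)J_q[\phi_N]^{-p/q}$, which is unbounded.

For $z=1$ these strategies are legal in Scenario~1. Together with $\opt'\le\opt^*$, this proves the last statement.
\end{proof}

\section{Conclusion}\label{sec:conc}

For $p\ge q\ge2$, the value $1$ in \eqref{eq:gsw} is one case of an exact formula that holds for all log-concave weights. In particular, the free guesses of Scenario~2 can be replaced by exponentially discounted ones at no cost to the learner. For every weight and all finite exponents $p>0$ and $q\ge1$, we found the $p$th root of the optimum up to an absolute constant, both on $\R$ and, in terms of the Morrey constant, on $\R^d$. In every dimension, Scenarios~1 and~2 have finite loss exactly when $p\ge q>d$.

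Several exact values remain open. For $1<p=q<2$, Theorem~\ref{thm:pot} reduces the problem to finding the best potential, which we have not done even for the weight $\mathbf 1_{(0,1]}$. For $p>q>2$, we do not know which weights beyond the log-concave ones have optimum $\Gamma$. Finally, for $d\ge2$ and $p\ge q>d$, is the optimum in Scenarios~1 and~2 exactly $M^p$? This would be the multivariable analogue of \eqref{eq:gsw}.

\end{document}
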